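# Tight Regret Bounds for the Submodular Welfare Problem with Many Items under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly divides $N$ items among $M\ge2$ agents with unknown monotone submodular valuations and no quotas. It observes only a stochastic reward in $[0,1]$ whose mean is the total welfare. For $N\ge M^3$ and every horizon $T$, we show that the minimax expected $(1-1/e)$-regret is
$$\Theta\Big(\min\big\{T,\ (MN^2)^{1/3}T^{2/3},\ M^3N^2\big\}\Big).$$
The upper bound holds for all $N$ and comes from an efficient algorithm that plays only feasible allocations. The lower bound is against the true benchmark and allows unlimited computation. We also measure the cost of aggregate feedback. If the learner sees each agent's share of the reward and $N\ge M^3$, the minimax regret is $\min\{T,(NT)^{2/3},M^2N^2\}$ up to a factor $O(\log M)$.

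## 1 Introduction

Under full-bandit feedback, a learner chooses a combination of base arms and sees one noisy number. In the Submodular Welfare Problem (SWP), the combination is an allocation of items to agents, and the number is their total utility. The offline problem is hard, so the learner competes with a $(1-1/e)$ fraction of the optimal welfare.

Pokhriyal, Jain and Aggarwal (2026) formulated this bandit problem and stated an explore-then-commit bound of order $T^{2/3}$. They asked for lower bounds that reflect the number of agents. Their model reveals only the total reward, while their pseudocode averages the agents' separate rewards. This raises a second question: how much does that difference matter?

Lower bounds for approximation regret face a particular obstacle. A round can have negative regret. A learner that finds the optimum beats the benchmark by a constant in every later round, which can repay a long search. A hard instance must therefore make learning necessary and expensive, while keeping its benefit small even when it succeeds.

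This paper constructs such instances and gives an algorithm that matches them. All results concern allocations without quotas and rewards in $[0,1]$.

- **An upper bound for all $M$ and $N$.** The regret is $O((MN^2)^{1/3}T^{2/3})$, even at the larger factor $1-(1-1/M)^M$. This improves the bound of Quinn and Aggarwal (2026) by a factor $N^{1/3}$. At the factor $1-1/e$, the regret is also $O(M^3N^2)$.
- **A matching lower bound for $N\ge M^3$.** Up to constants, the minimax regret grows linearly until $T=MN^2$, grows as $T^{2/3}$ until $T=M^4N^2$, and then stops growing.
- **The price of aggregation.** Per-agent feedback replaces $MN^2$ by $N\max\{M,N\}$, up to a factor $\log M$. At any fixed factor in $[0.6,1-1/e)$, these two quantities are the orders of the long-run minimax regret for all $M$ and $N$, with the same logarithmic gap.

## 2 Related Work

**Table 1.** Expected $(1-1/e)$-regret for the SWP. Every bound is also capped at $T$.

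| Source | Feedback | Bound |
|---|---|---|
| Pokhriyal et al. (2026) | aggregate | $\tilde O((MN)^{10/3}T^{2/3})$ |
| Quinn and Aggarwal (2026) | aggregate | $O(M^{1/3}NT^{2/3})$ |
| This paper | aggregate | $O(\min\{(MN^2)^{1/3}T^{2/3},M^3N^2\})$ |
| This paper, $N\ge M^3$ | aggregate | $\Omega(\min\{(MN^2)^{1/3}T^{2/3},M^3N^2\})$ |
| This paper, $N\ge M^3$ | per-agent | $\min\{(NT)^{2/3},M^2N^2\}$, tight up to $O(\log M)$ |

### 2.1 Submodular Welfare Problem

Vondrák (2008) achieved $1-1/e$ with value queries. Feldman, Naor and Schwartz (2011) reached $1-(1-1/M)^M$ by running a measured continuous greedy process past time one, and we use their stopping time. Mirrokni, Schapira and Vondrák (2008) showed that this factor cannot be improved by a constant with polynomially many value queries. One component of our hard instance is a version of theirs. Hiding a set behind a region where the value depends only on cardinality goes back to Feige, Mirrokni and Vondrák (2011).

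### 2.2 Single/Multi-agent Combinatorial Bandits

Nie et al. (2023) and Fourati et al. (2024) convert robust offline algorithms into bandit algorithms. Wan et al. (2023) obtain $T^{2/3}$ regret for partition matroids, and Wan and Zhang (2026) do so for general matroids.

For rank $r$ on $n$ elements, Quinn and Aggarwal (2026) obtain $O((nr^2)^{1/3}T^{2/3})$ from noisy feasible plays. The SWP has $n=MN$ and $r=N$. They also use $Y^2\le Y$ to get horizon-free bounds below the factor of a linearization, an idea we borrow.

Nikolaou and Terzi (2026) obtain square-root regret for cardinality constraints with exact values, estimating many coordinates from one play. Our linearization is the non-oblivious one of Filmus and Ward (2014) and Zhang et al. (2022), applied along a measured path.

### 2.3 Regret Lower Bounds

Tajdini, Jain and Jamieson (2024) prove a $T^{2/3}$ lower bound against a robust greedy benchmark, which is not a fixed fraction of the optimum. Costly information also produces this exponent in partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006). Our short-horizon bound adapts the usual argument for parallel bandit problems (Audibert, Bubeck and Lugosi, 2014). We know of no published $T^{2/3}$ lower bound on expected $(1-1/e)$-regret for welfare or partition matroids.

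## 3 Problem Statement

**Model.** There are $M\ge2$ agents and a set $Q$ of $N$ items. Agent $i$ has a monotone submodular valuation $w_i$ with $w_i(\emptyset)=0$. An allocation $A=(S_1,\dots,S_M)$ consists of disjoint bundles and may leave items unassigned. Its welfare is $f(A)=\sum_iw_i(S_i)\in[0,1]$.

**Offline Benchmark.** Let $f^*=\max_Af(A)$ and $\alpha_M=1-(1-1/M)^M$. The inequalities $e^{-1}(1-1/M)\le(1-1/M)^M\le e^{-1-1/(2M)}$ give
$$\frac1{7M}\le\alpha_M-\Big(1-\frac1e\Big)\le\frac1M.\tag{1}$$

**Online Learning Protocol.** In round $t$ the learner plays an allocation $A_t$. The feedback is drawn from a law that depends only on $A_t$.

- With *aggregate feedback*, the learner sees $Y\in[0,1]$ with mean $f(A_t)$.
- With *per-agent feedback*, it sees $Y_1,\dots,Y_M\ge0$ with $\sum_iY_i\le1$ and $\mathbb EY_i=w_i(S_i)$.

We treat the two models together by setting
$$\begin{aligned}&D=\bar D=MN^2&&\text{(aggregate)},\\&D=N\max\{M,N\},\quad\bar D=D\ln M&&\text{(per-agent)}.\end{aligned}$$

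**Regret.** The expected $\alpha$-regret is $\alpha Tf^*-\mathbb E\sum_{t\le T}f(A_t)$. Let $\mathcal R^*_\alpha(T)$ be its minimax value over learners and instances. Learners know $M,N,T$ and $\alpha$. Throughout, $\gamma=\alpha_M-\alpha$.

## 4 Linear Guarantee for the Submodular Welfare Problem

Let $\tau=-M\ln(1-1/M)\in(1,1.39)$, so that $\alpha_M=1-e^{-\tau}$. Fix $\rho\in(0,1]$ and put $\ell=\tau-\rho$.

The learner keeps a matrix $x$ whose column $x_{\cdot j}$ is a probability vector over agents. For $s\in[0,\ell]$, define
$$z_{ij}(s)=\frac\rho M+sx_{ij},\qquad y_{ij}=1-e^{-z_{ij}(s)},\qquad y_{0j}=1-\sum_iy_{ij}.$$
The bound $z_{ij}\le1.39$ and Jensen's inequality give, respectively,
$$y_{ij}\ge\frac{z_{ij}}2,\qquad y_{0j}\ge M\big(e^{-(\rho+s)/M}-e^{-\tau/M}\big)\ge\frac{\ell-s}2.\tag{2}$$
So we can draw a feasible allocation $A(x,s)$ as follows. Independently for each item $j$, give it to agent $i$ with probability $y_{ij}$, and leave it unassigned with probability $y_{0j}$.

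Write $F(z)=\sum_i\mathbb Ew_i(S_i)$, where $S_i$ contains each $j$ independently with probability $1-e^{-z_{ij}}$. Then $\mathbb Ef(A(x,s))=F(z(s))$, and
$$\partial_{ij}F(z)=\mathbb E[w_i(S_i+j)-w_i(S_i)]=e^{-z_{ij}}\,\mathbb E[w_i(S_i+j)-w_i(S_i-j)].\tag{3}$$
Define $g(x)=\int_0^\ell e^{s-\ell}\nabla F(z(s))\,ds$.

**Lemma 4.1 (Linear guarantee).** Let $O$ be an allocation of all items, with indicator matrix $\mathbf 1_O$. Then
$$(\alpha_M-\rho)f(O)-F(z(\ell))\le\langle g(x),\mathbf 1_O-x\rangle.$$

*Proof.* Monotonicity, submodularity and (3) give $f(O)\le F(z)+\langle\nabla F(z),\mathbf 1_O\rangle$. Therefore
$$e^{s-\ell}\langle\nabla F(z(s)),\mathbf 1_O-x\rangle\ge e^{s-\ell}f(O)-\frac d{ds}\big[e^{s-\ell}F(z(s))\big].$$
Integrate, and use $F\ge0$ and $1-e^{-\ell}\ge\alpha_M-\rho$. ∎

## 5 Algorithmic Framework and Analysis

Each item runs its own online learner, and one observation updates all of them.

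**Algorithm 1.** Start with uniform columns $x_{\cdot j}$. In each round:

1. With probability $1-\rho$, play $A(x,\ell)$ and set $\hat g=0$.
2. Otherwise draw $s\in(0,\ell)$ with density $1/(\pi\sqrt{s(\ell-s)})$ and play $A(x,s)$. With $\kappa=\pi\sqrt{s(\ell-s)}\,e^{s-\ell}/\rho$, set
$$\hat g_{ij}=\begin{cases}\kappa e^{-z_{ij}}Y\Big(\dfrac{\mathbf 1[j\in S_i]}{y_{ij}}-\dfrac{\mathbf 1[j\text{ unassigned}]}{y_{0j}}\Big)&\text{(aggregate)},\\[3mm]\kappa Y_i\Big(\dfrac{\mathbf 1[j\in S_i]}{y_{ij}}-1\Big)&\text{(per-agent)}.\end{cases}$$
3. Update each column.
   - With aggregate feedback, let $\eta=\rho^2/(56N\sqrt M)$. Replace $x_{\cdot j}$ by the probability vector $u$ maximizing $\eta\langle\hat g_{\cdot j},u\rangle-\sum_i(\sqrt{u_i}-\sqrt{x_{ij}})^2/\sqrt{x_{ij}}$.
   - With per-agent feedback, let $\eta=\rho^2/(28\max\{M,N\})$. Multiply $x_{ij}$ by $e^{\eta\hat g_{ij}}$ and normalize.

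These updates are square-root mirror descent (Audibert and Bubeck, 2009) and exponential weights. Each requires finding one normalizing scalar per item. The density in step 2 compensates for the small probabilities at both ends of the path.

**Lemma 5.1 (Estimates).** Given the past, $\mathbb E\hat g=g(x)$. Always $\hat g_{ij}\le5M/\rho^2$ and $\sqrt{x_{ij}}\,\hat g_{ij}\le4\sqrt M/\rho^2$. Moreover,
$$x_{ij}\,\mathbb E\hat g_{ij}^2\le\frac{28f^*}\rho\quad\text{(aggregate)},\qquad\sum_{i,j}x_{ij}\,\mathbb E\hat g_{ij}^2\le\frac{28\max\{M,N\}f^*}\rho\quad\text{(per-agent)}.$$

**Theorem 5.2 (Reward guarantee).** For all $M\ge2$, $N$, $T$ and $\rho\in(0,1]$, Algorithm 1 satisfies
$$\mathbb E\sum_{t\le T}f(A_t)\ge(\alpha_M-3\rho)Tf^*-\frac{112\bar D}{\rho^2}.$$

*Proof sketch.* Lemma 4.1 reduces the claim to the linear regret of the $N$ item learners, which Lemma 5.1 controls. Appendix A proves the lemma and the theorem in full.

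## 6 Regret Lower Bounds

Every instance in this section has $f\le1/2$. The vector $(Y_i)_i$ equals the $i$th unit vector with probability $w_i(S_i)$ and is zero otherwise. The aggregate reward is its sum. Instances are drawn from a prior, so we may assume the learner is deterministic.

Suppose one agent's mean changes by $\Delta$. Let $\mu$ be the new total mean in the aggregate model, or that agent's new mean in the per-agent model. Bounding relative entropy by $\chi^2$ gives, for one observation,
$$\mathrm{KL}(\text{old}\,\|\,\text{new})\le2\Delta^2/\mu.\tag{4}$$

**Proposition 6.1 (Short horizons).** For all $M\ge2$, $N$, $T$ and $\alpha\ge0.6$, we have $\mathcal R^*_\alpha(T)=\Omega(\min\{T,D\})$, even for additive valuations.

The proof is in Appendix B. The rest of this section proves the stronger bound for $N\ge M^3$.

### 6.1 Notation Overview and Hard Instances

Each agent has three hidden sets, with the following informal roles.

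- The set $H_i$ cannot be found in time. It holds the learner's ratio near $1-1/e$.
- The set $G_i\supseteq H_i$ must be found to reach the benchmark, but finding it improves the ratio by only $O(\epsilon)$.
- The *key* $K_i$ must be found before $G_i$ becomes visible. The key is visible only when the agent holds too few items for the allocation to be good, yet enough to keep its reward noisy.

**Constants.** Fix a smooth nondecreasing $\psi:\mathbb R\to\mathbb R$ that equals $0$ on $(-\infty,1/4]$ and a constant $\sigma>0$ on $[3/4,\infty)$. Scale it so that its first three derivatives are at most $1/100$ in absolute value. In particular $\sigma\le1/200$.

Put $\zeta=\sigma/40$ and $\lambda=\ln(1/\zeta)$. Let $\delta\in(0,\zeta]$ be the absolute constant chosen in Appendix C. Choose an integer $L$ with $e^{\sigma-L/2}\le\zeta$, and put $p=\delta/(e^2(L+1))$.

Through Section 6.4, assume that $M$ exceeds a sufficiently large absolute constant, and that $N\ge M^3$, $T\le N^4$ and $0<\epsilon\le1/300$. Set
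$$k=\lfloor N/(2M)\rfloor\ge N/(4M)\ge M^2/4,\qquad m=\lfloor pM/4\rfloor,\qquad q=\lambda/M.$$

**Hidden sets.** Take disjoint sets $Q_1,Q_2$ of $Mk$ items each. All other items are worthless.

Independently for all agents and items, $G_i$ contains each item of $Q_1$ with probability $p$, and $K_i$ contains each item of $Q_2$ with probability $q$.

Each item that lies in at least $pM/2$ of the sets $G_i$ then independently picks one of those indices $i$ uniformly and joins $H_i$. The sets $H_i$ are therefore disjoint.

**Valuations.** The letters $x,y,z$ now denote scalars. For a bundle $S$ of agent $i$, write
$$x=\frac{|S\cap Q_1|}k,\quad y=\frac{|S\cap Q_2|}k,\quad h=\frac{|S\cap H_i|}k,\quad a=\frac{|S\cap G_i|}k,\quad z=\frac{|S\cap K_i|}k,$$
and put $b=x-a$ and $n=y-z$.

Let $\phi(x)=1-(1-x/m)_+^m$ and $\bar h=h-1/M$. The first component is
$$B=\begin{cases}\phi(x),&\bar h\le x/m,\\[1mm]1-(1-\bar h)_+\Big(1-\dfrac{x-\bar h}{m-1}\Big)_+^{m-1},&\bar h>x/m.\end{cases}$$

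For the second component, define
$$V(u,b,v,n)=\exp\Big(-\frac{u+b+v+n}2+\psi(u+b-v)\Big),$$
$$E^\pm(b,n)=\Big(\frac12\pm\psi'(b)\Big)V(0,b,0,n).$$
Take $u=\min\{a,\delta\}$, $v=\min\{z,\delta\}$, $a'=\min\{(a-\delta)_+,1\}$ and $z'=\min\{(z-\delta)_+,1\}$. Set
$$W=\min\Big\{1-\zeta,\ 1-V(u,b,v,n)+(1-\zeta)\big[a'E^-(b,n)+z'E^+(b,n)\big]\Big\}.$$
The valuation of agent $i$ is
$$w_i(S)=\frac{B+\epsilon W}{4M}.$$

**Lemma 6.2 (Validity and optimum).** These valuations are normalized, monotone and submodular, and $f\le1/2$. Over the random hidden sets,
$$4\,\mathbb Ef^*\ge1-5/M+\epsilon(1-3\zeta).$$

*Proof sketch.* All partial derivatives are nonnegative and nonincreasing. A good allocation gives agent $i$ the set $H_i$ and a share of $K_i$. The full proof is in Appendix C.

### 6.2 Clean Event and Concentration

The *reference process* runs the learner with every $B$ replaced by $\phi(x)$. The *clean event* is that every bundle played satisfies $\bar h\le x/m$.

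**Lemma 6.3 (Reference process).** The expected total rewards of the true and reference processes differ by at most $T/N$.

*Proof.* Condition on all sets $G_i,K_i$ and on the reference run. This run does not use the sets $H_i$. Items therefore still join a given $H_i$ independently, each with probability at most $2/(pM)\le1/(2m)$.

For a played bundle, it follows that $\mathbb Ee^{kh}\le e^{kx/m}$. By Markov's inequality, $\Pr[h>x/m+1/M]\le e^{-k/M}$. So the clean event fails with probability at most
$$MTe^{-k/M}\le N^5e^{-N^{1/3}/4}\le1/N.$$
The two processes can be coupled to agree on the clean event. ∎

### 6.3 The Cost of Information

Call a bundle *unlocking* for agent $i$ if $b+n<L$ and $\max\{a,z\}>\delta$. On every other bundle, $W$ equals
$$W^\flat=\min\Big\{1-\zeta,\ 1-\exp\Big(-\frac{x+y}2+\psi(x-\min\{z,\delta\})\Big)\Big\}.\tag{5}$$
Indeed, the formulas coincide when $a,z\le\delta$, and both equal $1-\zeta$ when $b+n\ge L$.

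The function $W^\flat$ does not depend on $G_i$. It depends on $K_i$ only if $1/4<x<4/5$ and $y<L$. Call such a round *informative* for $i$.

Call an agent *starved* if $x<4/5$, and let $s_t$ be the number of starved agents in round $t$. With aggregate feedback, let $\nu_t$ be the number of agents with $x>1/4$. With per-agent feedback, let $\nu_t=1$. Define
$$X_i=\sum_{t\text{ informative for }i}\frac1{\nu_t}.$$
In both models,
$$\sum_iX_i\le\frac{2N^2}D\sum_ts_t.\tag{6}$$
For per-agent feedback this holds because $D=N^2$ and informative agents are starved. For aggregate feedback, a round with $\nu_t\ge M/2$ contributes at most $2s_t/M$. A round with $\nu_t<M/2$ contributes at most $1$ and has $s_t>M/2$.

**Lemma 6.4 (Unlocking needs information).** There is an absolute constant $\xi\in(0,1)$ with the following property. For $X^*=\xi(Mk)^2/\epsilon^2$ and every $i$, the reference process satisfies
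$$\Pr[\text{agent }i\text{ ever receives an unlocking bundle}]\le\zeta+\Pr[X_i>X^*].$$

*Proof sketch.* Before the first unlocking bundle, the feedback follows (5). While $X_i\le X^*$, it reveals only a small fraction of the entropy of $K_i$. Fano's inequality then applies. The full proof is in Appendix D.

### 6.4 Regret Decomposition

**Proposition 6.5 (Regret under the prior).** There are absolute constants $c_0,C_0>0$ such that the following holds. Suppose $N\ge M^3$, $0.6\le\alpha\le1-1/e$ and $C_0\gamma\le\epsilon\le1/300$. For every $T\le c_0D/\epsilon^3$, every learner has expected $\alpha$-regret at least $\sigma\epsilon T/32$ under the prior above.

*Proof.* Take $c_0=\xi/9600$. By (1), $\gamma\ge1/(7M)$. A large $C_0$ thus ensures that $M$ is large and $\epsilon\ge1/M$. Hence $T\le M^4N^2\le N^4$, and the preceding lemmas apply.

The function $\phi$ is concave, and $-\phi''\ge1/e$ on $[0,1]$. Therefore
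$$\phi(x)\le\phi(1)+\phi'(1)(x-1)-\tfrac1{150}\mathbf 1[\text{starved}].$$

If the agent is not starved and its bundle is not unlocking, (5) gives $W\le1-e^{\sigma-(x+y)/2}$. The tangent of this concave function at $(x+y)/2=1$ is nonnegative for $x,y\ge0$. Since $W\le1$, every bundle satisfies
$$W\le1-e^{\sigma-1}+e^{\sigma-1}\Big(\frac{x+y}2-1\Big)+\mathbf 1[\text{starved}]+\mathbf 1[\text{unlocking}].$$
In a feasible allocation, $x$ and $y$ each average at most $1$ over the agents. The linear terms in both bounds therefore have nonpositive sums.

Let $Z=\mathbb E\sum_ts_t/M$ in the reference process. By Lemma 6.4, Markov's inequality, (6) and $Mk\ge N/4$, the expected fraction of agents ever unlocked is at most
$$\zeta+\frac{32\epsilon^2}{\xi D}Z.$$
Thus, in the reference process,
$$4\,\mathbb E\sum_tf(A_t)\le T\big[\phi(1)+\epsilon(1-e^{\sigma-1}+\zeta)\big]-\Big(\frac1{150}-\epsilon-\frac{32\epsilon^3T}{\xi D}\Big)Z.$$
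The last bracket is nonnegative by the choice of $c_0$. In words, starving agents costs more than the resulting information can earn.

Now use $\phi(1)\le1-1/e+1/m$, $e^\sigma\ge1+\sigma$ and Lemma 6.3. In the true process,
$$\frac4T\,\mathbb E\sum_tf(A_t)\le\Big(1-\frac1e\Big)(1+\epsilon)-\epsilon\Big(\frac\sigma e-\zeta\Big)+O(1/M).$$
Lemma 6.2 and $\alpha\ge1-1/e-\gamma$ give
$$4\alpha\,\mathbb Ef^*\ge\Big(1-\frac1e\Big)(1+\epsilon)-3\zeta\epsilon-2\gamma-\frac5M.$$
The difference is at least $\epsilon(\sigma/e-4\zeta)-O(\gamma)\ge\sigma\epsilon/4-O(\gamma)$. This is at least $\sigma\epsilon/8$ when $C_0$ is large. ∎

### 6.5 Final Minimax Regret Bound for SWP

**Theorem 6.6 (Minimax regret).** There are absolute constants $c,C>0$ such that the following holds in both feedback models. Let $M\ge2$, $T\ge1$ and $0.6\le\alpha\le1-1/e$, and put $\gamma=\alpha_M-\alpha$. For every $N$,
$$c\min\{T,D\}\le\mathcal R^*_\alpha(T)\le C\min\{T,\ \bar D^{1/3}T^{2/3},\ \bar D/\gamma^2\}.$$
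If $N\ge M^3$, then also
$$\mathcal R^*_\alpha(T)\ge c\min\{T,\ D^{1/3}T^{2/3},\ D/\gamma^2\}.$$

At $\alpha=1-1/e$, (1) gives $\gamma=\Theta(1/M)$, and the formulas in the abstract follow.

*Proof.* The upper bound is trivial for $T<\bar D$. Otherwise, Theorem 5.2 bounds the regret by $(3\rho-\gamma)_+T+112\bar D/\rho^2$. Take $\rho=\max\{\gamma/3,(\bar D/T)^{1/3}\}$.

The first lower bound is Proposition 6.1. For the second, put $\epsilon=\max\{C_0\gamma,(D/T)^{1/3}\}$. If $\epsilon>1/300$, the claimed bound is $O(\min\{T,D\})$, so Proposition 6.1 suffices.

Otherwise let $T_0=\lfloor c_0D/(2\epsilon^3)\rfloor\le T$, and multiply the valuations of Section 6.1 by $T_0/T$. The feedback can be generated by declaring each round *live* independently with probability $T_0/T$. Live rounds use the unscaled instance, and other rounds return zero.

The action in a round is independent of whether that round is live. So the expected scaled regret equals the expected unscaled regret summed over live rounds.

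Condition on the set of live rounds, and let $T'$ be its size. The learner induces a learner for the unscaled instance with horizon $T'$. Its expected regret is at least $\sigma\epsilon T'/32$ if $T'\le2T_0$, by Proposition 6.5, and at least $-T'$ otherwise. A Chernoff bound gives
$$\mathbb E\big[T'\mathbf 1[T'>2T_0]\big]=T_0\Pr[\mathrm{Bin}(T-1,T_0/T)\ge2T_0]\le T_0e^{-T_0/3}.$$
The regret is therefore at least $T_0(\sigma\epsilon/32-2e^{-T_0/3})$. Here $M$ is large, $T_0=\Omega(N^2)$ and $\epsilon\ge1/M$. So the regret is $\Omega(D/\epsilon^2)$, as required. ∎

## 7 Conclusion

For $N\ge M^3$, Theorem 6.6 determines the minimax $(1-1/e)$-regret under aggregate feedback up to constants, at every horizon. The number of agents enters in two ways. Aggregating their rewards multiplies the statistical dimension by $M$, up to a logarithm. The gap of order $1/M$ between $\alpha_M$ and $1-1/e$ sets the horizon at which regret stops growing.

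The paper does not settle the full rate for $N<M^3$, the rate at exactly $\alpha_M$, or whether the logarithm is needed with per-agent feedback.

# Appendix

## A Proof of the Upper Bound

**Proof of Lemma 5.1.** Items are assigned independently. Given a probe at $s$, (3) therefore shows that both estimators have mean $\kappa\,\partial_{ij}F(z(s))$. Averaging over the decision to probe and over $s$ gives $g(x)$.

By (2),
$$\hat g_{ij}\le\frac{2\pi\sqrt{s(\ell-s)}}{\rho\,(sx_{ij}+\rho/M)}.$$
The first pointwise bound follows from $2\sqrt{s(\ell-s)}\le\ell$. The second follows from $sx_{ij}+\rho/M\ge2\sqrt{sx_{ij}\rho/M}$.

For the second moments, we have
$$\mathbb E\hat g_{ij}^2\le\frac\pi\rho\int_0^\ell\sqrt{s(\ell-s)}\;\mathbb E\big[(\hat g_{ij}/\kappa)^2\mid s\big]\,ds.$$
We use $\int_0^\ell\sqrt{(\ell-s)/s}\,ds=\int_0^\ell\sqrt{s/(\ell-s)}\,ds=\pi\ell/2$ and $2\pi^2\ell<28$.

With aggregate feedback, $\mathbb E[Y^2\mid A]\le f(A)\le f^*$. By (2), the inner expectation is at most
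$$f^*\Big(\frac2{sx_{ij}}+\frac2{\ell-s}\Big).$$
Integrating gives the first bound.

With per-agent feedback, $\mathbb E[Y_i^2\mid A]\le w_i(S_i+j)$. This quantity is independent of whether $j\in S_i$. So the inner expectation is at most $2\,\mathbb Ew_i(S_i+j)/(sx_{ij})$.

The agent–item pairs split into $\max\{M,N\}$ matchings, and each matching is a feasible allocation. By subadditivity,
$$\sum_{i,j}w_i(S_i+j)\le Nf(A)+\sum_{i,j}w_i(\{j\})\le2\max\{M,N\}f^*.$$
Integrating gives the second bound. ∎

**Proof of Theorem 5.2.** By monotonicity, some optimal allocation $O$ assigns every item. Fix an item and suppress its index. Let $o$ be its column of $\mathbf 1_O$.

With aggregate feedback, the update is mirror descent for $-2\sum_i\sqrt{x_i}$. Its Bregman divergence is $\mathcal B(u,x)=\sum_i(\sqrt{u_i}-\sqrt{x_i})^2/\sqrt{x_i}$. First-order optimality gives
$$\eta\langle\hat g^t,o-x^t\rangle\le\mathcal B(o,x^t)-\mathcal B(o,x^{t+1})+\sup_{u\ge0}\big[\eta\langle\hat g^t,u-x^t\rangle-\mathcal B(u,x^t)\big].$$

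In coordinate $i$, write $u_i=r^2x_i^t$ and $\beta=\eta\sqrt{x_i^t}\,\hat g_i^t$. Lemma 5.1 gives $\beta\le1/2$. The coordinate's contribution to the supremum is
$$\sqrt{x_i^t}\,\sup_{r\ge0}\big[\beta(r^2-1)-(r-1)^2\big]=\sqrt{x_i^t}\,\frac{\beta^2}{1-\beta}\le2\sqrt{x_i^t}\,\beta^2.$$
Since $\mathcal B(o,x^1)\le2\sqrt M$, we obtain
$$\sum_t\langle\hat g^t,o-x^t\rangle\le\frac{2\sqrt M}\eta+2\eta\sum_{t,i}(x_i^t)^{3/2}(\hat g_i^t)^2.$$

With per-agent feedback, $\eta\hat g_i^t\le1$. The exponential-weights potential and $e^r\le1+r+r^2$ for $r\le1$ give
$$\sum_t\langle\hat g^t,o-x^t\rangle\le\frac{\ln M}\eta+\eta\sum_{t,i}x_i^t(\hat g_i^t)^2.$$

Sum over items and take expectations. Use Lemma 5.1, the values of $\eta$, and $\sum_i\sqrt{x_i}\le\sqrt M$. In both models,
$$\mathbb E\sum_t\langle g(x^t),\mathbf 1_O-x^t\rangle\le\frac{112\bar D}{\rho^2}+\rho Tf^*.$$
The conditional expected reward in a round is at least $(1-\rho)F(z(\ell))\ge F(z(\ell))-\rho f^*$. Lemma 4.1 completes the proof. ∎

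## B Proof of Proposition 6.1

Let $\varsigma=\min\{1,D/(25000T)\}$ and $\Delta=\varsigma/(4N)$. Independently for each item, let $\theta_j=0$ with probability $1/2$, and otherwise let $\theta_j$ be a uniformly random agent. Set
$$w_i(S)=\Delta\sum_{j\in S}\Big(\frac1{20}+\mathbf 1[\theta_j=i]\Big).$$
Then $\alpha\,\mathbb Ef^*\ge0.6\cdot0.55\,\Delta N=0.33\,\Delta N$.

Given the other coordinates $\theta_{-j}$, compare the laws of the history under $\theta_j=0$ and $\theta_j=i$. Only rounds with $j\in S_i$ contribute to their relative entropy. By (4), each contributes at most $40\Delta/r$. Here $r$ is the number of allocated items in the aggregate model, and $r=|S_i|$ in the per-agent model.

For a fixed allocation, these bounds sum over all pairs $(i,j)$ to at most $40\Delta MN^2/D$. Conditioning on $\theta_j=0$ at most doubles a nonnegative expectation. So the relative entropy, averaged over pairs and over $\theta_{-j}$, is at most
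$$80\Delta NT/D\le1/1250.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $0.02$.

Under $\theta_j=0$, item $j$ goes to at most one agent in each round. So in any round, the expected number of items $j$ given to agent $\theta_j$ is at most $N(1/(2M)+0.01)\le0.26N$. The expected reward per round is thus at most $0.31\,\Delta N$. The regret is at least $0.02\,\Delta NT=\varsigma T/200$. ∎

## C Proof of Lemma 6.2

Consider a Lipschitz function of the numbers of items taken from disjoint classes. It defines a monotone submodular set function if its right partial derivatives are nonnegative and nonincreasing in every variable. Taking the minimum with a constant preserves both properties.

**The function $B$.** Use the variables $h$ and $x-h$, and put $\bar b=x-\bar h$. In the first region, both partial derivatives equal $(1-x/m)_+^{m-1}$. In the second region they are
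$$\mathbf 1[\bar h<1]\Big(1-\frac{\bar b}{m-1}\Big)_+^{m-1}\qquad\text{and}\qquad(1-\bar h)_+\Big(1-\frac{\bar b}{m-1}\Big)_+^{m-2}.$$
All three expressions are nonnegative and nonincreasing. They agree on the boundary, where $\bar h=x/m=\bar b/(m-1)$. So $B$ is monotone submodular.

**The choice of $\delta$.** Each of $V,E^-,E^+$ has the form $e^{-\Lambda}$. By the bounds on $\psi$, the first partials of $\Lambda$ lie in $[0.4,0.6]$, and its second partials are at most $0.1$ in absolute value. Each of the three functions therefore has negative first partials and positive second partials.

Let $r,r'$ denote any of the four variables. Each of $-V_r$ and $V_{rr'}$ equals $V$ times a function of $u+b-v$ that is at least $0.06$ and has bounded derivative. Their logarithms are thus uniformly Lipschitz in $(u,v)$. Choose $\delta\in(0,\zeta]$ so that, for all $u,v\in[0,\delta]$ and $b,n\ge0$,
$$\begin{aligned}-V_r(u,b,v,n)&\ge-(1-\zeta)V_r(0,b,0,n),\\V_{rr'}(u,b,v,n)&\ge(1-\zeta)V_{rr'}(0,b,0,n).\end{aligned}\tag{7}$$
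The definitions also give
$$E^-=-V_u(0,b,0,n),\qquad E^+=-V_v(0,b,0,n),\qquad E^-+E^+=V(0,b,0,n).\tag{8}$$

**The function $W$.** Let $\widetilde W(a,b,z,n)$ be the expression before truncation at $1-\zeta$. Its right derivative in $a$ is
$$\widetilde W_a=\begin{cases}-V_u(a,b,v,n),&a<\delta,\\(1-\zeta)E^-(b,n),&\delta\le a<1+\delta,\\0,&a\ge1+\delta.\end{cases}$$
Each piece is nonnegative and nonincreasing in every variable. By (7) and (8), the jump at $a=\delta$ is downward. The same argument applies to $\widetilde W_z$, with $V_v$ and $E^+$.

For $r\in\{b,n\}$,
$$\widetilde W_r=-V_r+(1-\zeta)(a'E_r^-+z'E_r^+).$$
This is nonincreasing in $a$ and $z$, because $V_{ru},V_{rv}\ge0$ and $E_r^\pm\le0$. Since $a',z'\le1$, (7) and (8) give, for $r,r'\in\{b,n\}$,
$$\widetilde W_r\ge-V_r+(1-\zeta)V_r(0,b,0,n)\ge0,$$
$$\widetilde W_{rr'}\le-V_{rr'}+(1-\zeta)V_{rr'}(0,b,0,n)\le0.$$
So $W$ is monotone submodular. Both $B$ and $W$ vanish at the empty set and are at most $1$. Hence $f\le1/2$.

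**The optimum.** Give $H_i$ to agent $i$. Give each item of $Q_2$ to a uniformly random agent whose key contains it, if there is one. Every bundle then has $x=h=a$ and $b=n=0$.

By symmetry among agents, $kh$ and $kz$ are binomial with means at most $k$. A Chernoff bound shows that the first mean is at least $k(1-e^{-pM/8})$. The second is at least $k(1-e^{-\lambda})$. Both variances are at most $k$, and $k^{-1/2}\le2/M$. For large $M$,
$$\mathbb E(1-h)_+\le3/M,\qquad\mathbb E(1-z)_+\le\zeta+2/M.$$

At $x=h$ we have $B\ge\min\{h,1\}-2/M$. This follows from the formula in the second region, and the first region forces $h\le2/M$. Thus $\mathbb EB\ge1-5/M$.

Since $V\le1$ and $E^\pm(0,0)=1/2$,
$$W\ge(1-\zeta)\frac{a'+z'}2\ge1-\zeta-\delta-\frac{(1-h)_++(1-z)_+}2.$$
So $\mathbb EW\ge1-3\zeta$ for large $M$. Summing over agents proves the lemma. ∎

## D Proof of Lemma 6.4

Condition on the sets $G_{i'},K_{i'}$ of all agents $i'\ne i$. Modify the reference process in two ways:

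- Replace agent $i$'s function $W$ by $W^\flat$.
- Stop just before the first round that would make $X_i$ exceed $X^*$.

Let $\mathcal H$ be the history of this stopped process. It determines a list of at most $T$ bundles for agent $i$.

The two processes can be coupled to choose the same allocations until the stop, or up to and including the first unlocking bundle. It therefore suffices to show that the list contains an unlocking bundle with probability at most $\zeta$.

**A fixed bundle.** Let $R$ contain each item independently with probability $r\le p$, and fix a set $S$. Suppose $|S\cap R|>\delta k$ and $|S\setminus R|<Lk$. Then more than $\delta k$ of the first $\min\{|S|,(L+1)k\}$ items of $S$ lie in $R$. By a union bound, this has probability at most
$$\big(e(L+1)r/\delta\big)^{\delta k}.\tag{9}$$

**Unlocking through $G_i$.** The history $\mathcal H$ is independent of $G_i$. By (9), some listed bundle has $a>\delta$ and $b<L$ with probability at most $Te^{-\delta k}$.

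**Information about $K_i$.** Let $\theta_j=\mathbf 1[j\in K_i]$ for $j\in Q_2$. Given $\theta_{-j}$, let $P_j^0$ and $P_j^1$ be the laws of $\mathcal H$ under the two values of $\theta_j$. Let $d_j$ be their total variation distance.

Changing $\theta_j$ affects only informative rounds with $j\in S_i$. In such a round, agent $i$'s mean changes by at most $\epsilon/(4Mk)$. The mean $\mu$ in (4) is at least $\nu_t\phi(1/4)/(4M)\ge\nu_t/(20M)$. So the round contributes at most $3\epsilon^2/(Mk^2\nu_t)$ to the relative entropy.

Let $X_{ij}$ be the sum of $1/\nu_t$ over these rounds. The chain rule and $\Pr[\theta_j=0]\ge1/2$ give
$$\mathbb E\,\mathrm{KL}(P_j^0\|P_j^1)\le\frac{6\epsilon^2}{Mk^2}\,\mathbb EX_{ij}.$$
An informative bundle contains fewer than $Lk$ items of $Q_2$, so $\sum_jX_{ij}\le LkX^*$. Pinsker's and Jensen's inequalities now yield
$$\frac1{Mk}\sum_j\mathbb Ed_j\le\sqrt{3L\xi}.$$

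The laws $P_j^0$ and $P_j^1$ share a common component of mass $1-d_j$. Given $\theta_{-j}$, the history can therefore be simulated from a channel that reveals $\theta_j$ with probability $d_j$ and erases it otherwise. The entropy of $\theta_j$ is at most $2q\ln(1/q)$. Since the $\theta_j$ are independent,
$$I(K_i;\mathcal H)\le\sum_jI(\theta_j;\mathcal H\mid\theta_{-j})\le2\lambda k\ln(1/q)\sqrt{3L\xi}.$$

**Unlocking through $K_i$.** Let $\mathcal U$ be the event that some listed bundle has $z>\delta$ and $n<L$. If $K_i$ and $\mathcal H$ were independent, (9) would bound its probability by $Tq^{\delta k/2}\le q^{\delta k/4}$ for large $M$.

The data-processing inequality applied to the indicator of $\mathcal U$ gives Fano's bound
$$\Pr[\mathcal U]\le\frac{I(K_i;\mathcal H)+\ln2}{(\delta k/4)\ln(1/q)}\le\frac{8\lambda}\delta\sqrt{3L\xi}+\frac4{\delta k}.$$

Choose $\xi$ so that the first term is at most $\zeta/2$. Since $T\le N^4$ and $k\ge N^{2/3}/4$, we have $4/(\delta k)+Te^{-\delta k}\le\zeta/2$ for large $M$. Every unlocking bundle falls under one of the two cases above, so the total probability is at most $\zeta$. ∎
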